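# Recycling Gains Half a Derivative: The Efficiency of Recycled Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intermediate states of a Hamiltonian Monte Carlo (HMC) trajectory can be recycled as draws from the target. We determine how much is gained by doing so. Let $\mathcal L$ be the Langevin operator of the target, and keep $K$ states from each exact trajectory of length about $T$. We prove that the asymptotic variance of every observable $f$ is, up to universal constants,
$$\big\langle f,\ \{(T^2\mathcal L)^{-1}+(T^2\mathcal L)^{-1/2}+K^{-1}\}f\big\rangle .$$
The only assumption is that the Hessian of the log-density is bounded by $T^{-2}$. No convexity is needed, and the constants do not depend on the dimension. We also give an upper bound for arbitrarily long trajectories on log-concave targets, and an error bound for the Metropolis-adjusted leapfrog algorithm. As a consequence, $N$ recycled trajectories in dimension $d\ge4$ approximate the target at the Wasserstein rate $N^{-1/(d-1)}+(NK)^{-1/d}$, which no reweighting can improve. The proof rests on a two-sided, dimension-free velocity averaging lemma.

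## 1 Introduction

Nearly all the cost of Hamiltonian Monte Carlo (Duane et al., 1987; Neal, 2011) lies in simulating trajectories. For a target $\pi\propto e^{-U}$ on $\mathbb R^d$, each iteration draws a momentum $p\sim\mathcal N(0,I)$ and follows
$$\frac{d\theta}{dt}=p,\qquad \frac{dp}{dt}=-\nabla U(\theta). \tag{1.1}$$
A general mass matrix reduces to this case by a linear change of variables. The standard estimator keeps one state from each trajectory.

Nishimura and Dunson (2020) showed that the other states can be *recycled* at almost no cost, and proved that the resulting estimator is consistent. Related schemes are due to Neal (1994) and Calderhead (2014), and the method is now used in lattice gauge theory (Eichhorn et al., 2026). The case for its efficiency has been empirical. Nishimura and Dunson found large gains for variances and quantiles, small or negative gains for many means, and saturation well before every state is kept. No general principle guarantees a gain, since recycling can increase the variance of a Metropolis estimator (Delmas and Jourdain, 2009).

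In this article we find the order of the gain for every observable. It is governed by the Langevin operator
$$\mathcal L=-\Delta+\nabla U\cdot\nabla,$$
which is self-adjoint on $L^2(\pi)$ with quadratic form $\int|\nabla f|^2d\pi$. At high frequencies, the Monte Carlo error of standard HMC is the $L^2(\pi)$ norm of $f$. We show that full recycling replaces this by the Sobolev norm $\|\mathcal L^{-1/4}f\|$, which is weaker by exactly half a derivative.

The available general upper bounds for kinetic samplers come from hypocoercivity (Dolbeault et al., 2015; Andrieu et al., 2021; Lu and Wang, 2022; Eberle and Lörler, 2024; Ye et al., 2026). They bound the asymptotic variance by a multiple of $\mathrm{Var}_\pi(f)$. They therefore describe the slowest observable, which turns out to be the one that gains least from recycling. For kernel density estimators, it is known that a continuous path can beat independent samples (Castellana and Leadbetter, 1986). For kinetic diffusions this has been shown in fixed dimension using transition density bounds (Delattre et al., 2020; Dexheimer and Strauch, 2021).

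Our main estimate is a *velocity averaging lemma*. Golse et al. (1988) proved a gain of half a derivative for free transport. Treating a force as a source term leaves a quarter of a derivative (DiPerna and Lions, 1989). Berthelin and Junca (2010) recovered one half locally, for forces of class $C^{d+3}$ and with constants depending on $d$. Our estimate is global, two-sided and dimension-free, and uses only the Lipschitz constant of the force.

The closest argument to ours is that of Paternain and Salo (2021), building on Paternain et al. (2015). They sum frequency-localized Pestov identities with weights to bound the geodesic X-ray transform from below in nonpositive curvature. We adapt this summation to Hermite expansions and add a commutator estimate, obtaining both bounds from one inequality. Commutator proofs of averaging lemmas without a force appear in Jabin et al. (2020) and Arsénio and Lerner (2020).

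## 2 Efficiency of Recycled Hamiltonian Monte Carlo

Throughout, $U\in C^2(\mathbb R^d)$ and $\|\nabla^2U\|\le\beta$ in operator norm. Inner products and norms of functions are those of $L^2(\mu)$, where $\mu=\pi\otimes\mathcal N(0,I)$, and $L^2(\pi)$ is viewed as a subspace. Constants in $\lesssim$ and $\asymp$ are universal unless stated otherwise. For a self-adjoint $S\ge0$ we write
$$\langle f,S^{-1}f\rangle=\sup_g\{2\langle f,g\rangle-\langle g,Sg\rangle\}\in[0,\infty].$$

We first study recycling with exact dynamics. The path length is jittered as in the Gaussian experiment of Nishimura and Dunson.

**Algorithm 1 (Recycled HMC).** Fix $T>0$ and $K\in\{1,2,\dots,\infty\}$, and start from a draw from $\pi$. At iteration $i$:

1. Independently draw $p\sim\mathcal N(0,I)$ and $\tau\sim\mathrm{Unif}[T/2,T]$.
2. Solve (1.1) from the current position, and record $\theta^{(i)}_k=\theta(k\tau/K)$ for $k=1,\dots,K$.
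3. Move to $\theta(\tau)$.

The estimator of $\pi(f)$ and its asymptotic variance are
$$\hat\pi_{N,K}(f)=\frac1{NK}\sum_{i=1}^N\sum_{k=1}^Kf(\theta_k^{(i)}),\qquad \sigma_K^2(f)=\lim_{N\to\infty}N\,\mathrm{Var}\,\hat\pi_{N,K}(f).$$
For $K=\infty$, the average over $k$ means $\tau^{-1}\int_0^\tau f(\theta(t))\,dt$. Standard HMC is the case $K=1$. We will see that the limit always exists in $[0,\infty]$.

**Theorem 1.** *Suppose $\beta T^2\le1$. For every $K$ and every $f\in L^2(\pi)$ with $\pi(f)=0$,*
$$\sigma_K^2(f)\ \asymp\ \frac{\langle f,\mathcal L^{-1}f\rangle}{T^2}+\frac{\langle f,\mathcal L^{-1/2}f\rangle}{T}+\frac{\|f\|^2}{K}. \tag{2.1}$$

To read (2.1), suppose the spectrum of $f$ under $\mathcal L$ lies in $[\omega^2,4\omega^2]$, so that $f$ varies on the length scale $1/\omega$. Then recycling multiplies the effective sample size by
$$\sigma_1^2(f)/\sigma_K^2(f)\ \asymp\ \min\{K,\ 1+T\omega\}.$$
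Up to $K\approx T\omega$, each recycled state is worth an independent draw, within a constant factor. Beyond that point the gain saturates.

Longer trajectories are preferred for ill-conditioned targets. The next result allows any $T$ when $\pi$ is log-concave, and it holds for every chain length.

**Theorem 2.** *Suppose $\nabla^2U\succeq-T^{-2}I$, and put $T_*=\min\{T,\beta^{-1/2}\}$. For all $N$ and $K$ and every centered $f\in L^2(\pi)$,*
$$N\,\mathrm{Var}\,\hat\pi_{N,K}(f)\ \lesssim\ \frac{\langle f,\mathcal L^{-1}f\rangle}{T^2}+\langle f,(1+T_*^2\mathcal L)^{-1/2}f\rangle+\frac{\|f\|^2}{K}. \tag{2.2}$$
*Without recycling, $\sigma_1^2(f)\asymp T^{-2}\langle f,\mathcal L^{-1}f\rangle+\|f\|^2$.*

Both theorems follow from a property of Hamiltonian dynamics established in the next section. We also show there that $T_*$ cannot be replaced by $T$.

## 3 Theory Behind the Efficiency Gain

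Let $\Phi_t$ be the flow of (1.1). It preserves $\mu$, so $e^{tA}u=u\circ\Phi_t$ is a unitary group with skew-adjoint generator
$$A=p\cdot\nabla_\theta-\nabla U\cdot\nabla_p .$$
The space $C_c^1(\mathbb R^{2d})$ is dense and invariant under the group, hence a core for $A$. Let $\Pi$ denote integration over $p$, which is the orthogonal projection onto $L^2(\pi)$. On $L^2(\pi)$ define
$$R_T=\Pi(1-T^2A^2)^{-1}\Pi .$$

**Theorem 3.** *If $\beta T^2\le1$, then*
$$\|(1+T^2\mathcal L)^{1/4}\Pi u\|^2\le5\big(\|u\|^2+T^2\|Au\|^2\big)\qquad\text{for all }u\in\mathrm{Dom}(A), \tag{3.1}$$
*and*
$$\tfrac1{12}(1+T^2\mathcal L)^{-1/2}\ \le\ R_T\ \le\ 5\,(1+T^2\mathcal L)^{-1/2}. \tag{3.2}$$

Rescaling $\theta$ and $t$ by $T$ replaces $(A,\mathcal L,\beta)$ by $(TA,T^2\mathcal L,T^2\beta)$. We therefore take $T=1$ in the proofs and write $R=R_1$.

### 3.1 Averaging over the momentum

Here $\beta\le1$. Write $w=\sum_{n\ge0}w_n$ for the decomposition of $w\in L^2(\mu)$ by Hermite degree in $p$, so that $w_0=\Pi w$. Let
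$$\Lambda=1+\mathcal L-\Delta_p+p\cdot\nabla_p .$$
This operator acts as $1+n+\mathcal L$ in degree $n$. Its form domain is $H^1=H^1(\mu)$, and $\|\Lambda^{1/2}w\|^2=\|w\|^2+\|\nabla w\|^2$.

The adjoints of the partial derivatives are $\partial_{p_i}^*=p_i-\partial_{p_i}$ and $\partial_{\theta_i}^*=\partial_iU-\partial_{\theta_i}$. Hence
$$A=D-D^*,\qquad D=\sum_i\partial^*_{p_i}\partial_{\theta_i},\qquad D^*=\sum_i\partial^*_{\theta_i}\partial_{p_i}.$$
The operator $D$ raises the degree by one, and $D^*$ lowers it by one.

Let $w$ have degree $n$ and coefficients in $C_c^\infty(\mathbb R^d)$. Put $X=\sum_{i,j}\langle\partial_{p_j}\partial_{\theta_i}w,\partial_{p_i}\partial_{\theta_j}w\rangle$. The relations $[\partial_{p_i},\partial_{p_j}^*]=\delta_{ij}$ and $[\partial_{\theta_i},\partial^*_{\theta_j}]=\partial_i\partial_jU$ give
$$\|Dw\|^2=X+\|\nabla_\theta w\|^2,\qquad \|D^*w\|^2=X+\langle\nabla_pw,\nabla^2U\,\nabla_pw\rangle. \tag{3.3}$$
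We have $\|\nabla_pw\|^2=n\|w\|^2$, and Cauchy–Schwarz gives $X\le n\|\nabla_\theta w\|^2$. Consequently
$$\|Dw\|^2\le(n+1)\|\nabla_\theta w\|^2,\qquad \|D^*w\|^2\le\frac n{n+1}\|Dw\|^2+n\|w\|^2. \tag{3.4}$$
By density, $D$, $D^*$ and (3.4) extend to all elements of $H^1$ of degree $n$. Testing against functions with $C_c^\infty$ coefficients shows that
$$(Aw)_n=Dw_{n-1}-D^*w_{n+1}\qquad\text{for }w\in H^1\cap\mathrm{Dom}(A),$$
where $w_{-1}=0$.

We will sum (3.4) with weights that make it telescope. These are the Wallis integrals $W_n=\int_0^1s^n(1-s^2)^{-1/2}ds$. Put $c=\sqrt{W_0}=1.2533\ldots$. The sequence $W_n$ decreases, and
$$W_1=1,\qquad (n+1)W_{n+1}=nW_{n-1},\qquad nW_nW_{n-1}=c^2.$$
It follows that
$$\sqrt n\,W_n\le c,\qquad nW_{n-1}\le c\sqrt{n+1}. \tag{3.5}$$

**Lemma 1.** *If $w\in H^1\cap\mathrm{Dom}(A)$ and $Aw\in\mathrm{Dom}(\Lambda^{1/4})$, then*
$$c^2\|\Pi Aw\|^2+\|\nabla\Pi w\|^2\le2c\,\|\Lambda^{1/4}(1-\Pi)Aw\|\,\|\Lambda^{1/4}w\|+c\,\|\Lambda^{1/4}w\|^2 .$$

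*Proof.* Put $x_n=Dw_{n-1}$ and $y_n=D^*w_{n+1}$, so that $(Aw)_n=x_n-y_n$. Multiplying the second inequality of (3.4) by $W_{n-1}$ gives
$$W_{n-1}\|y_{n-1}\|^2\le W_{n+1}\|x_{n+1}\|^2+c\sqrt{n+1}\,\|w_n\|^2,\qquad n\ge1.$$
Sum over $1\le n\le m$ and rearrange:
$$W_0\|y_0\|^2+W_1\|x_1\|^2\le\sum_{n=1}^{m-1}W_n\big(\|x_n\|^2-\|y_n\|^2\big)+c\|\Lambda^{1/4}w\|^2+E_m, \tag{3.6}$$
where $E_m=W_m\|x_m\|^2+W_{m+1}\|x_{m+1}\|^2$. The left side is the one in the lemma. By (3.4) and (3.5),
$$E_m\lesssim\sqrt m\,\big(\|\nabla_\theta w_{m-1}\|^2+\|\nabla_\theta w_m\|^2\big).$$
Thus $\sum_m m^{-1/2}E_m<\infty$, which forces $\liminf E_m=0$.

Define $Mw=\sum_{n\ge1}W_nDw_{n-1}$ on $H^1$. Its adjoint acts on $H^1$ by $M^*h=\sum_{n\ge1}W_nD^*h_n$. By (3.4) and (3.5),
$$\|Mh\|\le c\|\Lambda^{1/2}h\|,\qquad\|M^*h\|\le c\|\Lambda^{1/2}h\|.$$
The Heinz–Kato inequality (Kato, 1952) states that these two bounds imply
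$$|\langle h,Mw\rangle|\le c\|\Lambda^{1/4}h\|\,\|\Lambda^{1/4}w\|.$$
Since $\|x\|^2-\|y\|^2\le2\langle x-y,x\rangle$, the sum in (3.6) is at most
$$2\Big\langle\sum_{n=1}^{m-1}(Aw)_n,\ Mw\Big\rangle\le2c\,\|\Lambda^{1/4}(1-\Pi)Aw\|\,\|\Lambda^{1/4}w\|.$$
Let $m\to\infty$ along a subsequence on which $E_m\to0$. ∎

Lemma 1 gains half a derivative, but it starts from $H^{1/2}$. The next lemma shifts it to $L^2$ without any further derivative of $U$.

**Lemma 2.** *If $u\in\mathrm{Dom}(A)$, then $\Lambda^{-1/4}u\in\mathrm{Dom}(A)$, and*
$$A\Lambda^{-1/4}u=\Lambda^{-1/4}(Au+v)\quad\text{for some }v\text{ with }\|v\|\le0.57\|u\|.$$

*Proof.* Let $J$ be the Jacobian of $\Phi_t$, with $t>0$. The vector field in (1.1) is 1-Lipschitz, so $\|J^{\pm1}-I\|\le e^t-1$. In particular $e^{\pm tA}$ preserves $H^1$.

Let $G_s=(s+\Lambda)^{-1}$ and $\phi\in L^2(\mu)$, and put $g=G_s\phi$ and $w=G_su$. Express both terms on the left below through the form of $s+\Lambda$. The zeroth-order parts cancel by unitarity, leaving
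$$\begin{aligned}\langle\phi,[e^{tA},G_s]u\rangle&=\langle\nabla g,\nabla(w\circ\Phi_t)\rangle-\langle\nabla(g\circ\Phi_{-t}),\nabla w\rangle\\&=\langle(J-J^{-\top})\nabla g,(\nabla w)\circ\Phi_t\rangle .\end{aligned}$$
The absolute value is at most $2(e^t-1)\|\Lambda^{1/2}G_s\phi\|\,\|\Lambda^{1/2}G_su\|$.

Now use $\Lambda^{-1/4}=c_1\int_0^\infty s^{-1/4}G_s\,ds$, where $c_1=0.2250\ldots$. The spectral theorem gives
$$\int_0^\infty s^{-1/2}\|\Lambda^{3/4}G_sh\|^2ds=c^2\|h\|^2,\qquad\int_0^\infty\|\Lambda^{1/2}G_su\|^2ds=\|u\|^2.$$
Taking $\phi=\Lambda^{1/4}h$ and applying Cauchy–Schwarz in $s$, we obtain
$$|\langle\Lambda^{1/4}h,[e^{tA},\Lambda^{-1/4}]u\rangle|\le2c_1c\,(e^t-1)\|h\|\,\|u\|,\qquad 2c_1c<0.57.$$
Therefore
$$\frac{e^{tA}-1}{t}\Lambda^{-1/4}u=\Lambda^{-1/4}\Big(\frac{e^{tA}-1}tu+v_t\Big),\qquad\|v_t\|\le0.57\,\frac{e^t-1}t\|u\|.$$
Along a sequence $t\downarrow0$, $v_t$ converges weakly to some $v$. Pairing with elements of $\mathrm{Dom}(A)$ shows that $\Lambda^{-1/4}u\in\mathrm{Dom}(A^*)=\mathrm{Dom}(A)$, with the stated formula. ∎

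*Proof of Theorem 3.* For $u\in C_c^1$, apply Lemma 1 to $w=\Lambda^{-1/4}u$. Since $\Lambda$ commutes with $\Pi$, Lemma 2 gives
$$c^2\|\Lambda^{-1/4}\Pi(Au+v)\|^2+\|\mathcal L^{1/2}\Lambda^{-1/4}\Pi u\|^2\le B(u),$$
where $B(u)=2.51\|(1-\Pi)Au\|\,\|u\|+2.69\|u\|^2$. As $\Lambda=1+\mathcal L$ on $L^2(\pi)$, it follows that
$$\|\Lambda^{1/4}\Pi u\|^2\le B(u)+\|u\|^2,\qquad\|\Lambda^{-1/4}\Pi Au\|\le c^{-1}B(u)^{1/2}+0.57\|u\|. \tag{3.7}$$
Both inequalities extend from the core to $\mathrm{Dom}(A)$. The first implies (3.1).

Let $f\in L^2(\pi)$, and first take $u=(1-A^2)^{-1}f$. Then $\langle f,Rf\rangle=\|u\|^2+\|Au\|^2$, so (3.1) yields
$$\langle f,Rf\rangle=\langle f,\Pi u\rangle\le\|\Lambda^{-1/4}f\|\,\big(5\langle f,Rf\rangle\big)^{1/2}.$$
This is the upper bound in (3.2).

Next take $u=(1-A)^{-1}f$. Then $\|u\|^2=\langle f,Rf\rangle$ and $Au=u-f$. Thus $(1-\Pi)Au=(1-\Pi)u$, and $B(u)\le5.2\|u\|^2$. Since $f=\Pi u-\Pi Au$, the second inequality in (3.7) gives
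$$\|\Lambda^{-1/4}f\|\le(1+1.82+0.57)\|u\|\le\sqrt{12}\,\|u\|.$$
This is the lower bound. ∎

### 3.2 From trajectories to the Markov chain

We keep $T=1$ and now allow any $\beta$. For centered $f$, set
$$V(f)=\sum_{n\ge1}\langle f,R^nf\rangle .$$

**Lemma 3.** *The limit $\sigma_K^2(f)$ exists, and $N\,\mathrm{Var}\,\hat\pi_{N,K}(f)\le2\sigma_K^2(f)+2\|f\|^2/K^2$ for all $N$. Moreover,*
$$V(f)\lesssim\sigma_K^2(f)\lesssim V(f)+\|f\|^2/K.$$
*If $\beta\le1$ or $K=1$, then also $\sigma_K^2(f)\gtrsim\|f\|^2/K$.*

*Proof. Step 1: an exact formula.* Replace the average over trajectory $i$ by its trapezoidal version $Z_i$, which gives weight $1/(2K)$ to each end point. The changes telescope over $i$, and their sum has norm at most $\|f\|/K$. It is therefore enough to study $\sum_iZ_i$.

For a bounded even function $h$, write $[h]=\Pi\,h(-iA)\,\Pi$. Thus $R=[r]$ with $r(x)=1/(1+x^2)$. The corresponding operator vanishes for odd $h$, because the flip $p\mapsto-p$ reverses $A$ and fixes $L^2(\pi)$.

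As a function of the initial state, the trapezoidal average equals $e^{\tau A/2}s(-i\tau A)f$, where
$$s(y)=\frac{\sin(y/2)}{K\tan(y/(2K))}.$$
For $K=\infty$ the denominator is $y/2$. Taking expectations over $\tau$, define
$$a(x)=\mathbb E\,s(\tau x)^2,\qquad b(x)=\mathbb E\big[\cos(\tau x/2)\,s(\tau x)\big],\qquad\delta(x)=1-\mathbb E\cos(\tau x).$$
The chain of end points has the self-adjoint transition operator $Q=1-[\delta]$. We have $\mathbb EZ_i^2=\langle f,[a]f\rangle$. The conditional expectation of $Z_i$ given either end point of its trajectory is $[b]f$. The Markov property then gives
$$\frac1N\mathrm{Var}\sum_{i=1}^NZ_i=\langle f,[a]f\rangle+2\big\langle[b]f,h_N(Q)[b]f\big\rangle,\qquad h_N(q)=\frac1N\sum_{m=0}^{N-1}\frac{1-q^m}{1-q}.$$
On $[-1,1]$ we have $0\le h_N(q)\le(1-q)^{-1}$ and $h_N(q)\to(1-q)^{-1}$. By Fatou's lemma, the left side converges to, and never exceeds,
$$\sigma_K^2(f)=\langle f,[a]f\rangle+2\big\langle[b]f,[\delta]^{-1}[b]f\big\rangle. \tag{3.8}$$
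This proves the first assertion.

*Step 2: scalar estimates.* Clearly $\delta\asymp\min\{1,x^2\}\asymp1-r$. We claim that
$$r+K^{-1}\mathbf 1_{\{|x|\ge28K\}}\lesssim a\lesssim r+K^{-1},\qquad|b-r|^2\lesssim a\,\delta. \tag{3.9}$$

If $|x|\le K$, then $K|\tan(\tau x/(2K))|\asymp|x|$, so $a\asymp\delta/x^2\asymp r$.

Suppose $|x|\ge K$. Then $\tau x$ is uniform on an interval of length $|x|/2$. The function $s^2$ has a period of length less than $7K$. Its mean is the sum of the squared trapezoidal weights, which lies in $[1/(2K),1/K]$. Hence $a\lesssim1/K$, and $a\gtrsim1/K$ once $|x|\ge28K$. Also,
$$s(y)^2\ge K^{-2}\sin^2(y/2)\cos^2(y/(2K)).$$
At $y=\tau x$, both angles are uniform on intervals of length at least $1/4$. With probability at least $1/2$, both trigonometric factors therefore exceed a positive universal constant. So $a\gtrsim K^{-2}\ge r$.

For the last part of (3.9), if $|x|\le1$ then both $b$ and $r$ equal $1+O(x^2)$. If $|x|\ge1$, use $b^2\le a$, $r^2\lesssim a$ and $\delta\gtrsim1$.

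*Step 3: comparison.* Put $\|g\|_-^2=\langle g,(1-R)^{-1}g\rangle$, which is comparable to $\langle g,[\delta]^{-1}g\rangle$. By (3.9) and Cauchy–Schwarz,
$$\langle[b-r]f,g\rangle^2\lesssim\langle f,[a]f\rangle\langle g,[\delta]g\rangle .$$
Thus $\|[b]f-Rf\|_-^2\lesssim\langle f,[a]f\rangle$. Since $V(f)=\langle f,Rf\rangle+\|Rf\|_-^2$ and $R\lesssim[a]$, formula (3.8) gives
$$\sigma_K^2(f)\asymp\langle f,[a]f\rangle+V(f).$$
Together with (3.9), this proves the displayed bounds of the lemma.

If $K=1$, then $a\gtrsim1$ by (3.9). If $\beta\le1$ and $K<\infty$, note that $K^{-1}\lesssim a(x)+K^{-1}r(x/K)$. Applying Theorem 3 at the scales $1/K$ and $1$,
$$K^{-1}R_{1/K}\le5(K^2+\mathcal L)^{-1/2}\le60R\lesssim[a].$$
In both cases $[a]\gtrsim1/K$. ∎

**Lemma 4.** *We have $V(f)\ge\max\{\langle f,\mathcal L^{-1}f\rangle,\langle f,Rf\rangle\}$. If $\nabla^2U\succeq-I$, then*
$$V(f)\lesssim\langle f,\mathcal L^{-1}f\rangle+\langle f,(1+T_*^2\mathcal L)^{-1/2}f\rangle .$$

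*Proof.* For $0<q<1$, a Neumann series gives
$$\sum_{n\ge1}q^{n-1}\langle f,R^nf\rangle=\langle f,(1-A^2-q\Pi)^{-1}f\rangle .$$
Write the right side in variational form and take the supremum over $q$. This yields
$$V(f)=\sup_{u\in\mathrm{Dom}(A)}\{2\langle f,u\rangle-\mathcal E(u)\},\qquad\mathcal E(u)=\|u-\Pi u\|^2+\|Au\|^2. \tag{3.10}$$
For $u=g(\theta)$ we have $\mathcal E(u)=\|\nabla g\|^2$, so $V(f)\ge\langle f,\mathcal L^{-1}f\rangle$. The bound $V(f)\ge\langle f,Rf\rangle$ is immediate.

For the upper bound, fix $u$ and let $g=\Pi u$. We control low frequencies by the argument of Dolbeault et al. (2015). For $\phi\in C_c^\infty(\mathbb R^d)$ we have $A^2\phi=D^2\phi-\mathcal L\phi$. Applying (3.3) to $D\phi$ gives
$$\|D^2\phi\|^2\le2\|\mathcal L\phi\|^2+2\|\nabla\phi\|^2.$$
Hence
$$\langle g,\mathcal L\phi\rangle=\langle Au,A\phi\rangle+\langle u-g,D^2\phi\rangle\le\big(3\mathcal E(u)\big)^{1/2}\big(\|\nabla\phi\|^2+\|\mathcal L\phi\|^2\big)^{1/2}.$$
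The space $C_c^\infty$ is a core for $\mathcal L$. Indeed, conjugation by $\sqrt\pi$ turns $\mathcal L$ into a Schrödinger operator with a continuous potential bounded below. That operator is essentially self-adjoint on $C_c^\infty$ (Reed and Simon, 1975, Theorem X.28), and mollification transfers the core back.

We may thus take $\phi=(1+\mathcal L)^{-1}g$, which gives $\langle g,\mathcal L(1+\mathcal L)^{-1}g\rangle\le3\mathcal E(u)$. With $g_{\rm lo}=\mathbf 1_{\{\mathcal L\le1\}}g$ and $g_{\rm hi}=g-g_{\rm lo}$, this implies
$$\|\nabla g_{\rm lo}\|^2+\|g_{\rm hi}\|^2\le6\,\mathcal E(u).$$
The function $u'=u-g_{\rm lo}$ therefore satisfies $\|u'\|^2+\|Au'\|^2\lesssim\mathcal E(u)$ and $\Pi u'=g_{\rm hi}$. Inequality (3.1) at the scale $T_*\le1$ gives
$$\|(1+T_*^2\mathcal L)^{1/4}g_{\rm hi}\|^2\lesssim\mathcal E(u).$$
Splitting $\langle f,u\rangle=\langle f,g_{\rm lo}\rangle+\langle f,g_{\rm hi}\rangle$, we conclude that
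$$\langle f,u\rangle^2\lesssim\big\{\langle f,\mathcal L^{-1}f\rangle+\langle f,(1+T_*^2\mathcal L)^{-1/2}f\rangle\big\}\,\mathcal E(u).$$
Now apply (3.10). ∎

*Proof of Theorems 1 and 2.* Lemmas 3 and 4 give Theorem 2. If $\beta\le1$, then $T_*=1$, and the same lemmas together with the lower bound in (3.2) give
$$\sigma_K^2(f)\asymp\langle f,\{\mathcal L^{-1}+(1+\mathcal L)^{-1/2}+K^{-1}\}f\rangle.$$
Since $\lambda^{-1}+(1+\lambda)^{-1/2}\asymp\lambda^{-1}+\lambda^{-1/2}$ for $\lambda>0$, this is Theorem 1. ∎

The standard Gaussian shows why long trajectories need a separate statement. Let $T\ge1$, and let $f$ be a normalized Hermite polynomial of degree $n$, so that $\mathcal Lf=nf$. Its autocorrelation along the flow is $\cos^nt$. For even $n$, this has time average $2^{-n}\binom n{n/2}\asymp n^{-1/2}$, which is a lower bound for $\langle f,R_Tf\rangle$. So (2.2) is attained at $K=\infty$, however large $T$ is. For $n=1$, on the other hand, $R_Tf=f/(1+T^2)$ and $\sigma^2_\infty(f)\asymp T^{-2}$. Beyond the time scale $\beta^{-1/2}$, observables of comparable frequency can thus have very different variances.

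## 4 Recycling with the Leapfrog Integrator

We now turn to the algorithm used in practice. Let $F$ be one leapfrog step of size $\epsilon=\tau/K$:
$$\theta_1=\theta+\epsilon p-\tfrac{\epsilon^2}2\nabla U(\theta),\qquad p_1=p-\tfrac\epsilon2\{\nabla U(\theta)+\nabla U(\theta_1)\}.$$
Write $z=(\theta,p)$ and $H(z)=U(\theta)+|p|^2/2$. Nishimura and Dunson record the position of $F^kz$ with probability $\min\{1,e^{H(z)-H(F^kz)}\}$, and record $\theta$ otherwise. The $K$th recorded state starts the next iteration. Let $\tilde\pi_{N,K}$ and $\tilde\sigma_K^2$ be the resulting estimator and asymptotic variance.

Choose units in which $\beta=1$. Assume that $U\in C^4$ and that, for some $\gamma\ge1$ and all $\theta,w\in\mathbb R^d$,
$$\|\nabla^3U(\theta)[w]\|_F\le\gamma|w|,\qquad\mathbb E_\mu\big(|\nabla^3U[p,p]|^2+\|\nabla^4U[p,p]\|_F^2\big)\le\gamma^2d. \tag{4.1}$$
Here $\|\cdot\|_F$ is the Frobenius norm. Product targets with bounded third and fourth derivatives satisfy (4.1) with $\gamma$ independent of $d$.

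**Theorem 4.** *Assume (4.1) and $T\le1$, and put $\eta=\gamma^2\sqrt d\,(T/K)^2$. For every measurable $f$ with $|f|\le1$,*
$$\big|N\,\mathrm{Var}\,\tilde\pi_{N,K}(f)-N\,\mathrm{Var}\,\hat\pi_{N,K}(f)\big|\lesssim N^2\eta .$$
*If $\eta\le1$ and both end-point chains have absolute spectral gap at least $\lambda$, then*
$$|\tilde\sigma_K^2(f)-\sigma_K^2(f)|\lesssim\lambda^{-2}\eta\log^2(e/\eta).$$

The proof is in Appendix A. The bounds require no smoothness of $f$, which matters because rough observables gain the most. The parameter $\eta$ is small once $K$ is a large multiple of $d^{1/4}$, the usual scaling for HMC (Beskos et al., 2013). As a function of $K$, it is of lower order than the last term of (2.1).

## 5 Efficiency Gains for Posterior Summaries

We return to Algorithm 1 under the hypothesis of Theorem 2. Assume also the Poincaré inequality $m\,\mathrm{Var}_\pi(g)\le\|\nabla g\|^2$, where $0<m\le\beta$, and put
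$$\rho=1+\frac1{mT^2},\qquad S=1+T_*^2\mathcal L .$$
For a log-concave target one may take $T=m^{-1/2}$, so that $\rho=2$.

Since $mT_*^2\le1$, we have $m\mathcal L^{-1}\le\sqrt2\,S^{-1/2}$ on centered functions. Hence (2.2) gives, for every $f\in L^2(\pi)$,
$$N\,\mathrm{Var}\,\hat\pi_{N,K}(f)\lesssim\rho\,\langle f,S^{-1/2}f\rangle+\|f\|^2/K. \tag{5.1}$$

Two observations bound the right side. First, for a set $E$ and a number $\kappa>0$,
$$\kappa^2\mathbf 1_E\le S\quad\Longrightarrow\quad\langle\mathbf 1_E,S^{-1/2}\mathbf 1_E\rangle\le\pi(E)/\kappa. \tag{5.2}$$
Indeed, the square root is operator monotone, so $\kappa\mathbf 1_E\le S^{1/2}$. Therefore $\langle\mathbf 1_E,g\rangle^2\le\pi(E)\kappa^{-1}\langle g,S^{1/2}g\rangle$.

Second, let $\psi=g\sqrt\pi$ with $g\in C_c^\infty$, and let $\partial$ be the derivative along a unit vector. Integration by parts gives
$$\int(\partial\psi)^2d\theta=\int\big\{(\partial g)^2+\tfrac12g^2\partial^2U-\tfrac14g^2(\partial U)^2\big\}d\pi .$$
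Hence, on the whole form domain of $S$,
$$\int\big\{\tfrac12\psi^2+T_*^2(\partial\psi)^2\big\}d\theta\le\langle g,Sg\rangle. \tag{5.3}$$

### 5.1 Tail probabilities and marginal densities

By Theorem 2, standard HMC has $\sigma_1^2(\mathbf 1_E)\gtrsim\pi(E)$ whenever $\pi(E)\le1/2$. For rare or thin sets, recycling improves on this by an unbounded factor, uniformly in the dimension.

**Corollary 1.** *Let $q=\pi(E)\in(0,1/2]$.*

*(i) If $\pi$ satisfies the logarithmic Sobolev inequality $\mathrm{Ent}_\pi(g^2)\le(2/m)\|\nabla g\|^2$, then, whatever the shape of $E$,*
$$N\,\mathrm{Var}\,\hat\pi_{N,K}(E)\lesssim q\Big(\frac{\rho}{T_*\sqrt{m\log(1/q)}}+\frac1K\Big).$$

*(ii) If $E$ lies between two parallel hyperplanes at distance $h\le T_*$, then*
$$N\,\mathrm{Var}\,\hat\pi_{N,K}(E)\lesssim q\Big(\frac{\rho h}{T_*}\log\frac{eT_*}h+\frac1K\Big).$$

*Proof.* (i) Since $\int e^{\log(1/q)\mathbf 1_E}d\pi\le2$, the variational formula for entropy gives
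$$\log(1/q)\int_Eg^2d\pi\le\mathrm{Ent}_\pi(g^2)+\|g\|^2\log2 .$$
So (5.2) applies with $\kappa^2=\frac12mT_*^2\log(1/q)$.

(ii) Take $\partial$ normal to the hyperplanes. By (5.3) and operator monotonicity, $S^{-1/2}\le(\frac12-T_*^2\partial^2)^{-1/2}$ under the isometry $g\mapsto g\sqrt\pi$. The restriction $\psi$ of $\mathbf 1_E\sqrt\pi$ to a normal line is supported in an interval of length $h$, so $|\hat\psi|^2\le h\int\psi^2$. Splitting at $|\zeta|=1/h$ gives
$$\int\frac{|\hat\psi(\zeta)|^2\,d\zeta}{(\frac12+T_*^2\zeta^2)^{1/2}}\lesssim\frac h{T_*}\log\frac{eT_*}h\int\psi^2 .$$
Integrate over the lines and use (5.1). ∎

By (ii), a fully recycled histogram of a one-dimensional marginal has pointwise variance $O(\log(1/h)/N)$ at bin width $h$. With $N$ independent draws the order is $1/(Nh)$.

### 5.2 The whole posterior and the number of states to keep

**Corollary 2.** *Let $d\ge4$, and let $\mathcal W_1$ be the Wasserstein distance. With constants depending only on $\pi$ and $T$,*
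$$\mathbb E\,\mathcal W_1(\hat\pi_{N,K},\pi)\asymp N^{-1/(d-1)}+(NK)^{-1/d}.$$
*The lower bound holds for every random probability measure supported on the recorded states.*

*Proof.* Sum (5.3) over the coordinates and apply Hardy's inequality
$$\int\frac{\psi^2}{|\theta-y|^2}\,d\theta\le\frac4{(d-2)^2}\int|\nabla\psi|^2d\theta .$$
For a cube $E$ of side $2^{-j}$ centered at $y$, this gives $4^j\mathbf 1_E\lesssim S$. By (5.1) and (5.2),
$$\mathbb E|\hat\pi_{N,K}(E)-\pi(E)|\lesssim N^{-1/2}\pi(E)^{1/2}\big(2^{-j/2}+K^{-1/2}\big). \tag{5.4}$$

We now use the standard dyadic argument, as in Fournier and Guillin (2015). Let $\mathcal Q_j$ be the dyadic cubes of side $2^{-j}$, and let $y_E$ be the center of $E$. Approximate a 1-Lipschitz function vanishing at the origin by its values at the centers, and telescope over scales. For any probability measure $\nu$ and any $J\ge0$, this gives
$$\mathcal W_1(\nu,\pi)\lesssim2^{-J}+\sum_{E\in\mathcal Q_0}|y_E|\,|(\nu-\pi)(E)|+\sum_{j=1}^J2^{-j}\sum_{E\in\mathcal Q_j}|(\nu-\pi)(E)|.$$
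The Poincaré inequality implies exponential tails, so $\sum_{\mathcal Q_0}(1+|y_E|)\pi(E)^{1/2}<\infty$. By Cauchy–Schwarz, $\sum_{\mathcal Q_j}\pi(E)^{1/2}\lesssim2^{jd/2}$. With $h=2^{-J}$, (5.4) yields
$$\mathbb E\,\mathcal W_1(\hat\pi_{N,K},\pi)\lesssim h+N^{-1/2}h^{-(d-3)/2}+(NK)^{-1/2}h^{-(d-2)/2}.$$
Choosing $h\asymp N^{-1/(d-1)}+(NK)^{-1/d}$ proves the upper bound.

For the lower bound, integrate $\pi(\theta+y)\ge\pi(\theta)e^{-\nabla U(\theta)\cdot y-\beta|y|^2/2}$ over $y$ to see that $\pi$ has a bounded density. If the $h$-neighborhood of the support of $\nu$ has $\pi$-mass at most $1/2$, then $\mathcal W_1(\nu,\pi)\ge h/2$.

The $h$-neighborhood of $NK$ points has volume $O(NKh^d)$, so we may take $h\asymp(NK)^{-1/d}$. The recorded states also lie on one continuous curve of expected length at most $NT\sqrt d$. With probability at least $1/2$, its $h$-neighborhood has volume $O(Nh^{d-1})$ for $h\le1$. On that event we may take $h\asymp N^{-1/(d-1)}$. ∎

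Thus for $K\le N^{1/(d-1)}$, the $NK$ recycled states attain the same rate as $NK$ independent draws. Storing more states improves only the constant.

## 6 Discussion

The value of recycling is determined by how fast the observable varies relative to the trajectory length. This agrees with the experiments of Nishimura and Dunson (2020). Slowly varying observables, such as means along the widest directions, gain only a bounded factor. The indicators behind tail quantiles carry much of their mass at high frequency and gain more. For an observable of frequency $\omega$, about $1+T\omega$ states per trajectory capture the full order of the gain.

Three limits remain. The two-sided law requires $\beta T^2\le1$, and the Gaussian example shows that some such restriction is necessary. For the leapfrog algorithm our comparison has an additive error, and uniformity in the chain length requires a spectral gap. Finally, our argument uses a path length independent of the state, so it does not cover the recycled no-U-turn sampler.

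## Appendix A: Proof of Theorem 4

We show that every pair of recorded states has nearly the same law under the two algorithms. Step 3 uses the one-shot coupling of Bou-Rabee and Eberle (2023); see also Bou-Rabee et al. (2026).

Condition on $\tau$, let $z\sim\mu$, and put $t=k\epsilon\le1$. In this appendix $\partial$ denotes the Jacobian. Differences of Jacobians are measured in Frobenius norm unless stated otherwise.

*Step 1: integration error.* Let $G(s)=\nabla U(\theta(s))$ along the exact trajectory. Then
$$\begin{aligned}\theta(\epsilon)-\theta_1&=-\int_0^\epsilon(\epsilon-s)\{G(s)-G(0)\}\,ds,\\ p(\epsilon)-p_1&=\tfrac12\int_0^\epsilon s(\epsilon-s)G''(s)\,ds+\tfrac\epsilon2\{\nabla U(\theta_1)-\nabla U(\theta(\epsilon))\}.\end{aligned}$$
These identities may be differentiated in $z$. The time derivatives that occur are
$$\begin{aligned}G'&=\nabla^2U\,p,\qquad G''=\nabla^3U[p,p]-\nabla^2U\,\nabla U,\\ \partial G'&=\nabla^3U[p]\,\partial\theta+\nabla^2U\,\partial p,\\ \partial G''&=\{\nabla^4U[p,p]-\nabla^3U[\nabla U]-(\nabla^2U)^2\}\,\partial\theta+2\nabla^3U[p]\,\partial p .\end{aligned}$$
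The Jacobians of $F^{\pm k}$ and $\Phi_{\pm t}$ are bounded in operator norm. By stationarity, (4.1) and $\mathbb E|\nabla U|^2=\mathbb E\Delta U\le d$, each of these four derivatives has $L^2$ norm $O(\gamma\sqrt d)$. The first has norm at most $\sqrt d$. Hence $F-\Phi_\epsilon$ and $\partial F-\partial\Phi_\epsilon$ have $L^2$ norm $O(\gamma\epsilon^3\sqrt d)$.

The map $F$ is $(1+C\epsilon)$-Lipschitz. By (4.1) and Gronwall's inequality, $\partial F$ and $\partial\Phi_{\pm t}$ are Lipschitz with constants $C\gamma\epsilon$ and $C\gamma t$. Let $u_k$ and $v_k$ be the $L^2$ norms of $F^k-\Phi_{k\epsilon}$ and of its Jacobian. Evaluate the one-step errors at $\Phi_{k\epsilon}z$, which has law $\mu$, to get
$$u_{k+1}\le(1+C\epsilon)u_k+C\gamma\epsilon^3\sqrt d,\qquad v_{k+1}\le(1+C\epsilon)v_k+C\gamma\epsilon u_k+C\gamma\epsilon^3\sqrt d .$$
Therefore
$$\gamma u_k+v_k\lesssim t\eta. \tag{A.1}$$

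*Step 2: rejections.* Let $\Xi=\Phi_{-t}\circ F^k$ and $M=\partial\Xi$. By Step 1, both $\Xi z-z$ and $M-I$ have $L^2$ norm $O(\eta)$. The matrix $M$ is symplectic, so $\mathrm{tr}\,M=\mathrm{tr}\,M^{-1}$ and
$$2\,\mathrm{tr}(M-I)=\mathrm{tr}\{M^{-1}(M-I)^2\}\lesssim\|M-I\|_F^2 .$$
Using $H\circ F^k=H\circ\Xi$, then $\nabla^2H\preceq I$, and then integration by parts,
$$\mathbb E\{H(F^kz)-H(z)\}\le\mathbb E\,\mathrm{tr}(M-I)+\tfrac12\mathbb E|\Xi z-z|^2\lesssim\eta^2 .$$
Since $F$ preserves volume, the left side is the relative entropy of the law of $F^kz$ with respect to $\mu$. By Pinsker's inequality, these laws are $O(\eta)$ apart in total variation. That distance equals $\mathbb E(1-e^{H(z)-H(F^kz)})_+$, which is the rejection probability.

*Step 3: positions.* Fix $\theta$, and let $Y(p)$ and $\tilde Y(p)$ be the exact and leapfrog positions at time $t$. Their Jacobians in $p$ satisfy
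$$J(t)=tI-\int_0^t(t-s)\nabla^2U(\theta(s))J(s)\,ds,\qquad\tilde J_k=tI-\epsilon\sum_{j=1}^{k-1}(t-j\epsilon)\nabla^2U(\theta_j)\tilde J_j .$$
Both $\int_0^t(t-s)s\,ds$ and its discrete analogue are at most $t^3/6$. It follows that $J(t)/t$ and $\tilde J_k/t$ are within $1/5$ of $I$ in operator norm.

Thus $Y$ and $\tilde Y$ are diffeomorphisms, and $\Psi=Y^{-1}\circ\tilde Y$ satisfies $\|\partial\Psi-I\|\le1/2$ in operator norm. Moreover,
$$|\Psi p-p|\lesssim t^{-1}|\tilde Y-Y|,\qquad\|\partial\Psi-I\|_F\lesssim t^{-1}\|\tilde J_k-J(t)\|_F+\gamma|\Psi p-p|.$$
By (A.1), both have $L^2(\mu)$ norm $O(\eta)$.

By Gaussian integration by parts, the relative entropy of the law of $(\theta,\Psi p)$ with respect to $\mu$ is
$$\mathbb E\big\{\tfrac12|\Psi p-p|^2+\mathrm{tr}(\partial\Psi-I)-\log\det\partial\Psi\big\}\le\mathbb E\big\{\tfrac12|\Psi p-p|^2+\|\partial\Psi-I\|_F^2\big\}\lesssim\eta^2 .$$
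Hence the laws of $(\theta,\tilde Y)$ and $(\theta,Y)$ are $O(\eta)$ apart in total variation.

*Step 4: covariances.* Let $0\le j<k\le K$, where index $0$ denotes the starting point. By Step 2, the recorded states $j$ and $k$ equal the leapfrog positions except with probability $O(\eta)$. Also by Step 2, the law of $F^jz$ is within $O(\eta)$ of $\mu$. Applying Step 3 with $k-j$ steps, the law of this pair is within $O(\eta)$ of that of $(\theta(j\epsilon),\theta(k\epsilon))$. This remains true after averaging over $\tau$.

Both pairs have marginals $\pi$. Let $\tilde P_{jk}$ and $P_{jk}$ be their Markov operators, with $\tilde P_{kk}=P_{kk}=I$. These are contractions on $L^1(\pi)$ and $L^\infty(\pi)$, and
$$\|\tilde P_{jk}-P_{jk}\|_{L^\infty\to L^1}\lesssim\eta .$$
The covariance between state $j$ of one iteration and state $k$ of the iteration $n\ge1$ steps later is
$$\langle f,P_{jK}P_{0K}^{\,n-1}P_{0k}f\rangle-\pi(f)^2,$$
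and likewise with tildes. Replacing the factors one at a time shows that the two covariances differ by $O((n+1)\eta)$. The same bound holds for $n=0$. Summing over $n<N$ proves the first assertion.

Under the gap assumption, each covariance is also at most $(1-\lambda)^{n-1}$ in absolute value. Using this bound for $n>\lambda^{-1}\log(e/\eta)$ proves the second assertion. ∎
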